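# Near-Exponential Lower Bounds on Reformulations of Robust Optimization with Known Marginals and an Independent Nominal Copula

Claude

*Autonomous unpublished manuscript*

Gao and Kleywegt hedge against all distributions that have known marginals and a copula in a Wasserstein ball. For piecewise-linear convex costs, a separable metric and an empirical nominal copula, they obtain a linear program whose size is linear in the dimension. We prove, without complexity assumptions, that this result does not extend to the independent nominal copula, which they prescribe when there are no joint data. Our example has $K+1$ fair binary risks, the $\ell_1$ metric and a cost with two affine pieces. Its worst-case value is linear in the decision at radius zero, and again once the ball reaches the comonotonic copula, at a radius of about $K/4$. Suppose that the radius is at least $2^{-K/2}$ and falls short of this threshold by a sufficiently large amount, of order $g$. Then every exact linear reformulation has size $2^{\Omega(g/\log g)}$, and every exact semidefinite reformulation has size $2^{g^{\Omega(1)}}$. Size $O(K^2)\,2^{O(g)}$ suffices. If an additive error $\varepsilon$ is allowed, size $O(K^2/\varepsilon^2)$ suffices. For suitable biased marginals, and for explicit ranges of $\varepsilon$ and the radius, linear reformulations need size $(1/\varepsilon)^{\Omega(1)}$.

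*Key words:* distributionally robust optimization; Wasserstein distance; copula; extension complexity; wrong-way risk

## 1. Introduction

A distributionally robust model is usually solved by dualizing its inner maximization. This gives a conic program in which the decision appears linearly, so that it can be combined with the other constraints of the problem. The usefulness of the model depends on the size of this program.

Gao and Kleywegt (2017) study the worst-case cost

$$\sup\big\{\mathbb E_\mu[\Psi(a,\xi)]:\ \mu\text{ has the given marginals},\ W_p(\mathcal C^\mu,\mathcal C^0)\le\rho\big\},\tag{1}$$

where $a$ is the decision and $\mathcal C^\mu$ is the (sub)copula of $\mu$. They propose two nominal models.

(I) *Joint observations exist.* Then $\mathcal C^0$ is the empirical copula. If $\Psi$ is a maximum of affine functions of $\xi$ and the transport cost is separable, their Corollary 1 turns (1) into a linear program. Its size is polynomial in the sample size and linear in the dimension.

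(II) *Only marginal observations exist.* Then $\mathcal C^0$ is the independent copula $\Pi$. Their duality theorem, later extended by Eckstein et al. (2020), still applies. However, the nominal distribution now has exponentially many atoms.

A product distribution has a very short description, so one may hope to avoid listing its atoms. This paper answers the following question.

> Does (1) have a small linear or semidefinite reformulation when the nominal copula is independent?

### 1.1. A Cost That Is Easy in Other Models

Expectations under a product distribution can be hard to compute even without robustness. To isolate the effect of the Wasserstein ball, we use a cost whose nominal expectation is trivial.

**Example 1 (Wrong-way risk).** Let $\xi=(\xi_0,\dots,\xi_K)\in\{0,1\}^{K+1}$ and $\mathbb P(\xi_k=1)=q_k$, where $q_0=1/2$ and $0<q_k\le1/2$. A counterparty defaults if $\xi_0=1$, and contract $k$ is exposed if $\xi_k=1$. For positions $a\in[0,1]^K$, the loss is

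$$\Psi(a,\xi)=\xi_0\sum_{k=1}^Ka_k\xi_k=\max\Big\{0,\ \sum_{k=1}^Ka_k(\xi_k+\xi_0-1)\Big\}.\tag{2}$$

This is a binary version of the problem of Glasserman and Yang (2018). The second expression has two affine pieces whose coefficients are linear in $a$, so the small program of case (I) applies to it. The expected loss is $\frac12\sum_kq_ka_k$ under independence. Its maximum over all copulas is $\sum_kq_ka_k$.

**Example 2 (Kullback–Leibler ball).** With the marginals fixed, subadditivity of conditional entropy shows that the KL divergence from independence is at least the sum of mutual informations $\sum_{k\ge1}I(\xi_0;\xi_k)$. Equality holds when the exposures are independent given $\xi_0$. Hence the worst case of (2) over a KL ball is a program in the $K$ variables $\mathbb E[\xi_0\xi_k]$, with bounds and one separable convex constraint.

### 1.2. Earlier Hardness Results

Taşkesen et al. (2023) prove that optimal transport from a product distribution is #P-hard. Gopalan et al. (2015) prove #P-hardness of computing $\mathbb E|\sum_kx_k\sigma_k|$ for independent fair signs, and of related problems on the polytope of Chow parameters. Hanasusanto and Kuhn (2018) prove NP-hardness for two-stage Wasserstein models. Such results exclude small programs only under complexity assumptions and restrictions on the coefficients.

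Unconditional bounds come from the theory of extended formulations (Yannakakis 1991, Fiorini et al. 2015). We use the bounds of Göös et al. (2018) and Lee et al. (2015) for stable set polytopes. We also use the familiar encoding of several equations as one knapsack equation, which Pokutta and Van Vyve (2013) applied to extension complexity.

### 1.3. Our Contributions

1. For fair marginals, we determine the size of the smallest exact linear reformulation of Example 1, up to a polynomial factor and a logarithm in the exponent, at every radius that is not exponentially small (Theorem 1). At every fixed positive radius, and at every fixed fraction in $(0,1)$ of the distance to the comonotonic copula, the size is $2^{\Omega(K/\log K)}$. At these radii, semidefinite reformulations need size $2^{K^{\Omega(1)}}$.

2. We show that sampling gives a linear reformulation of size $O(K^2/\varepsilon^2)$ with error $\varepsilon$. For suitable marginals, a polynomial dependence on $1/\varepsilon$ is necessary (Theorem 2).

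3. The exact lower bounds carry over to the stop-loss and mean-CVaR objectives considered by Gao and Kleywegt, with fair binary risks and CVaR level $1/2$ (Corollary 1).

## 2. Reformulations and the Ambiguity Set

Section 2.1 defines the programs to which the bounds apply. Section 2.2 describes the covariances that the ambiguity set allows.

Throughout, $v(a)$ denotes the value of (1) for Example 1, with $\mathcal C^0=\Pi$, $p=1$ and the $\ell_1$ metric.¹ The subcopula places coordinate $k$ at $1-q_k$ or at $1$, so changing $\xi_k$ costs $q_k$. Put

$$r=2\rho,\qquad \kappa_k=2q_k.$$

A law $\mu$ with the given marginals is feasible exactly when some coupling of $\xi\sim\mu$ with the independent vector $\zeta$ satisfies $\sum_{k=0}^K\kappa_k\mathbb P(\xi_k\ne\zeta_k)\le r$. We call coordinate $k$ *fair* if $q_k=1/2$.

### 2.1. Reformulations and Their Size

**Definition 1 (Reformulation).** Let

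$$E=\{(a,\tau):\ \exists y,\ G(a,\tau,y)\in\mathcal K,\ H(a,\tau,y)=0\},$$

where $G$ and $H$ are affine maps with arbitrary real coefficients. We call $E$ a *reformulation of $v$ with error $\varepsilon$* if

$$\{(a,\tau):a\in[0,1]^K,\ \tau\ge v(a)+\varepsilon\}\subset E\subset\{(a,\tau):a\in[0,1]^K,\ \tau\ge v(a)-\varepsilon\}.$$

It is *linear of size $s$* if $\mathcal K=\mathbb R^s_+$, and *semidefinite of size $s$* if $\mathcal K$ is the cone of positive semidefinite $s\times s$ matrices. It is *exact* if $\varepsilon=0$.

The maps may depend in any way on the marginals and the radius. The program of Gao and Kleywegt is an exact linear reformulation in this sense, for their empirical nominal copula.

The *nonnegative rank* of a matrix $A$ is the least $s$ for which $A_{ij}=\langle P_i,Q_j\rangle$ with $P_i,Q_j\in\mathbb R_+^s$. The *semidefinite rank* uses positive semidefinite $s\times s$ factors instead. We write *conic rank* for whichever rank matches the type of reformulation.

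**Factorization Theorem** (Yannakakis 1991, Gouveia et al. 2013). *Let $E$ have a description of size $s$ as above. For finitely many points $e_i\in E$ and affine functions $\ell_j$ that are nonnegative on $E$, the matrix $(\ell_j(e_i))$ has conic rank at most $s+1$.*

Indeed, conic duality writes each $\ell_j$ on the feasible set as a nonnegative constant plus $\langle Q_j,G\rangle$. In the semidefinite case, one first passes to the smallest face of $\mathcal K$ containing the feasible values of $G$.

The slack matrix of a polytope records the slack of each facet inequality at each vertex. We use the following results in their slack-matrix form.

**Stable Set Bounds.** *There is a constant $c>0$ such that, for all large $\nu$:*

*(a) some $\nu$-vertex graph, with degrees bounded by an absolute constant, has a stable set polytope whose slack matrix has nonnegative rank at least $2^{c\nu/\log\nu}$ (Göös et al. 2018);*

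*(b) some $\nu$-vertex graph has a stable set polytope whose slack matrix has semidefinite rank at least $2^{\nu^c}$ (Lee et al. 2015).*

### 2.2. Feasible Covariances

Let $\sigma_k=2\zeta_k-1$. A *selector* is a function $\psi(\sigma)\in[-1,1]$ with $\mathbb E\psi=0$. Write $m_k(\psi)=\mathbb E[\psi\sigma_k]$. Since $m_k(\psi)=2\mathbb E[\psi\zeta_k]$, we have $|m_k(\psi)|\le\kappa_k$.

Let $U$ be the set of vectors $\big(4\operatorname{Cov}_\mu(\xi_0,\xi_k)\big)_{k=1}^K$ with $\mu$ feasible. Then

$$v(a)=\tfrac12\sum_{k=1}^Kq_ka_k+\tfrac14V(a),\qquad V(a):=\max_{u\in U}a^\top u.\tag{3}$$

**Lemma 1 (Primal and dual descriptions).** *A vector $u$ lies in $U$ if and only if $|u_k|\le\kappa_k$ for all $k$ and some selector satisfies*

$$1-m_0(\psi)+\sum_{k=1}^K\kappa_k|u_k-m_k(\psi)|\le2r.\tag{4}$$

*For $a\ge0$,*

$$V(a)=\min_{\substack{\lambda\ge0,\ t\in\mathbb R\\0\le c_k\le\min\{a_k,\lambda\kappa_k\}}}\Big\{(2r-1)\lambda+\sum_{k=1}^K\kappa_k(a_k-c_k)+\mathbb E\Big|\lambda\sigma_0+\sum_{k=1}^Kc_k\sigma_k-t\Big|\Big\},\tag{5}$$

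*and one may take $c_k=\min\{a_k,\lambda\kappa_k\}$.*

Formula (5) is a form of the Gao–Kleywegt dual for this example. A direct proof is in the Appendix.

When the first $L$ coordinates are fair, set

$$S_L=\sigma_0+\dots+\sigma_{L-1},\qquad r_L=\tfrac12(L-\mathbb E|S_L|),\qquad r_0=0.$$

We have $r_L\ge(L-\sqrt L)/2$. Since $\mathbb E|S_{L+1}|-\mathbb E|S_L|=\mathbb P(S_L=0)$, we also have $r_1=0$ and

$$\tfrac14\le r_{L+1}-r_L\le\tfrac12\qquad(L\ge1).\tag{6}$$

If all coordinates are fair, (4) shows that $(1,\dots,1)\in U$ exactly when $r\ge r_{K+1}$. Thus the ball reaches the comonotonic copula at $r=r_{K+1}\le K/2$.

## 3. Size of Reformulations

Our main result shows that the exact size is governed by the distance from this threshold.

**Theorem 1 (Exact reformulations).** *There are absolute constants $c,g_0>0$ with the following property. Let all coordinates be fair, and put $g=r_{K+1}-r$.*

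*(i) If $r\le2^{-K}$ or $g\le0$, then $v$ is linear.*

*(ii) If $g>0$, then $v$ has an exact linear reformulation of size $O(K^2+K2^{\min\{K,8g\}})$.*

*(iii) If $r\ge2^{-K/2}$ and $g\ge g_0$, then every exact linear reformulation has size at least $2^{cg/\log g}$. Every exact semidefinite reformulation has size at least $2^{g^c}$.*

The lower bound has three steps. First, a reformulation factorizes a matrix of primal-dual gaps (Lemma 2). Second, we use some coordinates to spend the prescribed transport budget while leaving a tie with positive probability. The remaining coordinates can break the tie at no further cost (Lemmas 3 and 4). Third, the gaps caused by breaking ties wrongly form the slack matrix of an arbitrary knapsack equation (Lemma 5). We prove these lemmas here, and parts (i) and (ii) in the Appendix.

**Lemma 2 (Gap matrix).** *Let $D\subset\{1,\dots,K\}$ consist of fair coordinates. Take finitely many functions*

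$$X_i=\sigma_0+\sum_{k=1}^Ka^i_k\sigma_k-t_i,\qquad 0\le a^i_k\le\kappa_k,\qquad a^i_k=1\ \text{ for }k\in D,$$

*and finitely many selectors $\psi_j$ satisfying*

$$1-m_0(\psi_j)\le2r\le\sum_{k\in D\cup\{0\}}\big(1-m_k(\psi_j)\big).\tag{7}$$

*If $v$ has a reformulation of size $s$ and error $\varepsilon$, then the matrix $\big(\mathbb E[|X_i|-\psi_jX_i]+8\varepsilon\big)$ has conic rank at most $s+1$.*

*Proof of Lemma 2.* Taking $\lambda=1$, $c=a^i$ and $t=t_i$ in (5) gives

$$V(a^i)\le V_i:=2r-1+\mathbb E|X_i|.$$

Start with $u^j_k=m_k(\psi_j)$, and increase the coordinates in $D$ by a total of $2r-1+m_0(\psi_j)$. By (7), this amount is nonnegative and can be distributed without any coordinate exceeding $1$. Lemma 1 gives $u^j\in U$. Since $\mathbb E\psi_j=0$,

$$(a^i)^\top u^j=2r-1+\mathbb E[\psi_jX_i].$$

By (3), the point $\big(a^i,\ \frac12\sum_kq_ka^i_k+\frac14V_i+\varepsilon\big)$ lies in $E$. The affine function

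$$\ell_j(a,\tau)=4(\tau+\varepsilon)-2\sum_kq_ka_k-a^\top u^j$$

is nonnegative on $E$, and its value at that point is the stated entry. Apply the Factorization Theorem. □

**Definition 2 (Realization).** A matrix $A$ is *realized* on a block of coordinates in $\{1,\dots,K\}$ if

$$A_{ij}=\mathbb E[|Y_i|-\phi_jY_i]$$

for affine functions $Y_i$ and selectors $\phi_j$ that depend only on the signs in the block. We require that $|Y_i|\le1$ and that the coefficient of $\sigma_k$ in $Y_i$ lies in $[0,\kappa_k]$. A *null point* is a sign vector on the block at which all $Y_i$ and all $\phi_j$ vanish.

**Lemma 3 (Large radii).** *Let $L\ge2$ be even, let coordinates $0,\dots,L-1$ be fair, and suppose that $r_L/L\le r\le r_L$. Let $A$ be realized on a block disjoint from these coordinates. If $v$ has a reformulation of size $s$ and error $\varepsilon$, then $\big(\mathbb P(S_L=0)A_{ij}+8\varepsilon\big)$ has conic rank at most $s+1$.*

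*Proof of Lemma 3.* Take $D=\{1,\dots,L-1\}$ and $X_i=S_L+Y_i$. Let $\psi_j=\operatorname{sign}S_L$ when $S_L\ne0$, and $\psi_j=\phi_j$ otherwise. These are selectors, and $m_k(\psi_j)=\mathbb E|S_L|/L$ for $k<L$. Hence (7) is exactly the assumption on $r$.

If $S_L\ne0$, then $|S_L|\ge2$, so $|X_i|=\psi_jX_i$. By independence, the expected gap is $\mathbb P(S_L=0)A_{ij}$. Apply Lemma 2. □

Lemma 3 does not reach $r<1/4$. For these radii we take $D=\emptyset$, which turns (7) into an equation that must hold at the given real number $r$.

**Lemma 4 (Small radii).** *Let $K$ be sufficiently large, let all coordinates be fair, and suppose that $2^{-K/2}\le r<1/4$. Let $A$ be realized with a null point on $n\le K/12$ coordinates. If $v$ has an exact reformulation of size $s$, then $A$ has conic rank at most $s+1$.*

*Proof of Lemma 4.* Put $b=\lceil K/3\rceil$, $B=2^b$ and $h=\lfloor B\sqrt{2r}\rfloor$. For large $K$,

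$$2^n\le2^{K/12}\le h\le B/\sqrt2.$$

By Lagrange's four-square theorem, there are nonnegative integers $w_1,\dots,w_4$ with

$$\sum_{l=1}^4w_l^2=\lfloor2rB^2\rfloor-h^2\le2h.$$

We use $2b+4$ coordinates in $\{1,\dots,K\}$ outside the block, which are available for large $K$. Four of their signs, weighted by the $w_l$, give a centered integer variable $W$. It satisfies $|W|\le\sqrt{8h}$, so $0\le h+W\le B$ for large $K$.

Use the other $2b$ coordinates as the binary digits of two independent uniform variables $Z,Z'\in\{0,\dots,B-1\}$. Set $J=2B-1-Z-Z'$. For integers $0\le l\le B$,

$$\mathbb P(J=l)=l/B^2,\qquad 2\mathbb P(J<l)+\mathbb P(J=l)=l^2/B^2.$$

Define $T=2(B-J+W)$ and $\lambda=2(B-h)$. Then $T$ is a linear form in the signs, with no constant term. For large $K$ its coefficients lie in $[0,B/2]\subset[0,\lambda]$. Since $T-\lambda=2(h+W-J)$, conditioning on $W$ gives

$$\beta:=\mathbb P(T=\lambda)=\frac h{B^2},\qquad 2\mathbb P(T>\lambda)+\beta=\frac{\mathbb E(h+W)^2}{B^2}=\frac{\lfloor2rB^2\rfloor}{B^2}.\tag{8}$$

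Let $R=\lambda\sigma_0+T$, which is always an even integer. By the symmetry of $T$, we have $\mathbb P(R=0)=\beta$. Let $\mathcal N$ be the event that the block equals its null point. For $\theta\in[-1,1]$, put

$$X_i=\frac{R+Y_i}{\lambda},\qquad \psi_j=\begin{cases}\operatorname{sign}R,&R\ne0,\\ \phi_j+\theta\sigma_0\mathbb 1_{\mathcal N},&R=0.\end{cases}$$

We have $|\psi_j|\le1$ because $\phi_j$ vanishes on $\mathcal N$. Symmetry and $\mathbb E\phi_j=0$ give $\mathbb E\psi_j=0$. Moreover, with $\operatorname{sign}0=0$, we have $\mathbb E[\sigma_0\operatorname{sign}R]=1-2\mathbb P(T>\lambda)-\beta$. Thus (8) yields

$$1-m_0(\psi_j)=\frac{\lfloor2rB^2\rfloor-\theta h2^{-n}}{B^2}.$$

Since $h2^{-n}\ge1$, some $\theta\in[-1,0]$ makes this equal to $2r$. Then (7) holds with $D=\emptyset$.

The gap $|X_i|-\psi_jX_i$ vanishes when $R\ne0$. The term containing $\theta$ contributes nothing, because $Y_i=0$ on $\mathcal N$. The expected gap is therefore $(\beta/\lambda)A_{ij}$. Apply Lemma 2. □

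**Lemma 5 (Knapsack equations).** *Let $w$ have positive integer entries, and suppose that $\mathcal S=\{x\in\{0,1\}^n:w^\top x=w_0\}$ has at least two points. Let $c_i^\top x\le d_i$ be finitely many inequalities valid on $\mathcal S$. Then a positive multiple of $(d_i-c_i^\top x)_{i,\,x\in\mathcal S}$ is realized, with a null point, on $n+2$ fair coordinates.*

*Proof of Lemma 5.* For $(x,x_*)\in\{0,1\}^{n+1}$, define

$$H=w^\top x-w_0(1-x_*),\qquad H_i=H+\eta\big(c_i^\top x-d_i(1-x_*)\big).$$

The integer-valued function $H$ vanishes exactly on $\mathcal S\times\{0\}$ and at $(0,1)$.

Express the bits through signs. Then $H$ has positive coefficients. Its constant term is $(\sum_kw_k-w_0)/2$, which is positive because $|\mathcal S|\ge2$. For small $\eta>0$, every $H_i$ has the same two properties, and $|H_i-H|<1$. Multiply the constant term of $H_i$ by one more fair sign $\sigma_+$. This gives a linear form $Y_i$ with positive coefficients.

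For $x\in\mathcal S$, define $\phi_x$ on $\{\sigma_+=1\}$ as follows:

- it equals $\operatorname{sign}H$ where $H\ne0$;
- it equals $+1$ at $(x,0)$ and $-1$ on the rest of $\mathcal S\times\{0\}$;
- it equals $0$ at $(0,1)$.

Extend $\phi_x$ to an odd function of all $n+2$ signs, which makes it a selector.

On $\mathcal S\times\{0\}$ we have $H_i\le0$. Hence $|Y_i|-\phi_xY_i$ vanishes except at the sign vector of $(x,0)$ and its negative, where it equals $2\eta(d_i-c_i^\top x)$. The sign vector of $(0,1)$ is a null point. Finally, scale all the $Y_i$ by one positive constant so that $|Y_i|\le1$. Their coefficients are then at most $1$. □

*Proof of Theorem 1(iii).* Given a graph, introduce binary slack variables and the equations

$$x_i+y_i=1\ \text{ for each vertex }i,\qquad x_i+x_j+y_{ij}=1\ \text{ for each edge }ij.$$

The binary solutions correspond bijectively to the stable sets. Each left side lies in $\{0,1,2,3\}$. Weighting the equations by distinct powers of $4$ therefore gives one equivalent equation with positive integer coefficients.

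By Lemma 5, a positive multiple of the slack matrix of the stable set polytope is realized with a null point. This takes $O(\nu)$ fair coordinates for the graphs in Stable Set Bound (a), and $O(\nu^2)$ for those in (b). Choose $\nu$ of order $g$ and $\sqrt g$, respectively, so that at most $g/6$ coordinates are used. Since $g\le K/2$, taking $g_0$ large also makes $K$ large.

If $r<1/4$, Lemma 4 applies because $g/6\le K/12$.

If $r\ge1/4$, let $L$ be the least even integer with $r_L\ge r$. If $L=2$, then $r_L/L=1/4\le r$. If $L>2$, then $r>r_2=1/2\ge r_L/L$. In both cases $r>r_{L-2}$, so (6) gives $g<(K+3-L)/2$. Thus $K+1-L>2g-2\ge g/6$ coordinates remain for the block, and Lemma 3 applies.

In either case, the conic rank of the slack matrix is at most $s+1$. The Stable Set Bounds complete the proof. □

### 3.1. Approximate Reformulations

The Euclidean norm has linear approximations of size $O(K\log(1/\varepsilon))$ (Ben-Tal and Nemirovski 2001). An approximation of that quality would remove most of the practical force of Theorem 1. The next theorem shows that none is available for general binary marginals.

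**Theorem 2 (Approximate reformulations).**

*(i) For all marginals in Example 1, all $\rho\ge0$ and all $\varepsilon\in(0,1]$, there is a linear reformulation with error $\varepsilon$ and size $O(K^2/\varepsilon^2)$.*

*(ii) There is an absolute constant $c>0$ with the following property. Let $K$ be sufficiently large, and let $2^{-K^{1/74}}\le\varepsilon\le1/K$. There are marginals, depending on $K$ and $\varepsilon$, such that for every $\rho\in[1/4,\ K/4-\sqrt K]$, every linear reformulation with error $\varepsilon$ has size at least $\varepsilon^{-c}$. At most $\sqrt K$ of these marginals are not fair.*

The upper end of the range of radii is nearly the best possible. If $\rho\ge K/4$, then $\psi=\sigma_0$ and $u_k=\kappa_k$ satisfy (4), so $v$ is linear.

For part (ii), we need a matrix whose nonnegative rank is a power of the reciprocal of the scale at which it is realized. Rare exposures provide this. A group of them can encode a symbol from a large alphabet, and each symbol has probability inversely proportional to the alphabet size.

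There is an $\alpha>0$ such that, for all large even $\nu$, some cubic graph on $\nu$ vertices satisfies $|\partial A|\ge\alpha|A|$ whenever $|A|\le\nu/2$ (Bollobás 1988). Here $\partial A$ is the set of edges leaving the vertex set $A$. Fix such a graph, with edge set $\mathcal E$ of size $n=3\nu/2$. Choose signs $\gamma_i$ at the vertices with product $-1$. For $z\in\{\pm1\}^{\mathcal E}$, put

$$\theta_i(z)=\gamma_i\prod_{e\ni i}z_e,\qquad f(z)=\sum_i\frac{1-\theta_i(z)}2-1.$$

Since $\prod_i\theta_i=-1$, we have $f\ge0$. Let $N=n^{12}$ and $[N]=\{1,\dots,N\}$. Define

$$F_{yx}=f\big((y_{e,x_e})_{e\in\mathcal E}\big),\qquad x\in[N]^{\mathcal E},\quad y\in\{\pm1\}^{\mathcal E\times[N]}.$$

**Lemma 6 (Rank of the parity matrix).** *There is a constant $c'>0$ such that, for large $n$ and all $\delta\in[0,1/2]$, the matrix $(F_{yx}+\delta)$ has nonnegative rank at least $n^{c'n}$.*

**Lemma 7 (Realization by rare exposures).** *There is a constant $C\ge1$ such that, for large $n$, some multiple $\eta F$ with $\eta\ge n^{-Cn}$ is realized on at most $n^{37}$ coordinates with suitable marginals.*

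Lemma 6 is a variant of the lifting theorem of Kothari et al. (2017), and we claim no novelty for it. Its proof uses the functional of Grigoriev (2001) and the density arguments of Göös et al. (2016, 2020). Both lemmas and Theorem 2(i) are proved in the Appendix.

*Proof of Theorem 2(ii).* Let $n$ be the largest multiple of $3$ with $24n^{Cn}\le\varepsilon^{-1/2}$. Then $n$ tends to infinity with $K$, and $n\log n=\Omega(\log(1/\varepsilon))$. Also $n\le\log_2(1/\varepsilon)$, so $n^{37}\le\sqrt K$.

Place the block of Lemma 7 on the last coordinates, and make all others fair. Let $L$ be the largest even integer not exceeding $K+1-\sqrt K$. For the stated radii,

$$r_L/L\le\tfrac12\le r\le K/2-2\sqrt K\le r_L.$$

Put $\beta=\mathbb P(S_L=0)$, so that $\beta\ge(2K)^{-1/2}$. By Lemma 3, a linear reformulation of size $s$ gives nonnegative rank at most $s+1$ for $(F_{yx}+\delta)$, where

$$\delta=\frac{8\varepsilon}{\beta\eta}\le12\,\varepsilon\sqrt K\,n^{Cn}\le12\sqrt\varepsilon\,n^{Cn}\le\tfrac12.$$

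Lemma 6 gives $s+1\ge n^{c'n}=(1/\varepsilon)^{\Omega(1)}$. □

## 4. Applications

We record two consequences, both for fair marginals.

### 4.1. Stop-Loss Premiums and Mean-CVaR Portfolios

Let $\mathfrak M$ be the ambiguity set, and fix $\gamma>0$. For $x\in\mathbb R_+^{K+1}$ and $t\ge0$, consider

$$\sup_{\mu\in\mathfrak M}\mathbb E_\mu(x^\top\xi-t)_+\qquad\text{and}\qquad\sup_{\mu\in\mathfrak M}\big\{\mathbb E_\mu[x^\top\xi]+\gamma\,\mathrm{CVaR}^{1/2}_\mu[x^\top\xi]\big\}.$$

**Corollary 1.** *Suppose that the epigraph of the first function in $(x,t)$, or of the second in $x$, has a linear or semidefinite description of size $s$. Under the assumptions of Theorem 1(iii), the corresponding lower bound holds for $s+2K$.*

*Proof of Corollary 1.* Put $\bar a=\sum_ka_k$, and substitute $x=(\bar a,a)$ and $t=\bar a$. By (2), the first function becomes $v(a)$.

For the second, note that $x^\top\xi\ge\bar a$ when $\xi_0=1$, and $x^\top\xi\le\bar a$ otherwise. For every feasible $\mu$, the CVaR therefore equals $\bar a+2\mathbb E_\mu\Psi(a,\xi)$, and the mean equals $\bar a$. The function becomes $(1+\gamma)\bar a+2\gamma v(a)$.

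In both cases, adding the $2K$ bounds on $a$ gives an exact reformulation of $v$, after an affine change of variables. □

### 4.2. Evaluating a Single Decision

The construction also applies when the decision is fixed. Take $\rho=1/4$ and $a=(1,x_2,\dots,x_K)$, where $x\ge0$ and $\|x\|_1\le1$. In the proof of Lemma 3, use $L=2$, $Y=\sum_{k\ge2}x_k\sigma_k$ and $\phi=\operatorname{sign}Y$. The gap is zero, so

$$V(a)=1+\tfrac12\,\mathbb E\Big|\sum_{k\ge2}x_k\sigma_k\Big|.$$

By the result of Gopalan et al. (2015), exact evaluation of $v$ is #P-hard. In contrast, the nominal value and the worst case over all copulas are weighted sums of the positions.

## 5. Concluding Remarks

The small program of Gao and Kleywegt has no counterpart for the independent nominal copula, even for a cost that is trivial at both ends of the range of radii. Sampling restores polynomial size, and in general its polynomial dependence on the accuracy cannot be avoided by linear programs.

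Several gaps remain. The bounds in Theorem 1 differ by a factor $\log g$ in the exponent, and the lower bound does not cover $2^{-K}<r<2^{-K/2}$. Theorem 2 does not identify the best power of $1/\varepsilon$, and its lower bound covers neither fair marginals nor semidefinite programs.

## Appendix. Technical Proofs

*Proof of Lemma 1.* Take a feasible coupling, and let $\sigma'=2\xi-1$. Then $u_k=\mathbb E[\sigma'_0\sigma'_k]$ and $|u_k|\le\kappa_k$. The selector $\psi=\mathbb E[\sigma'_0\mid\sigma]$ satisfies

$$1-m_0=2\mathbb P(\sigma'_0\ne\sigma_0),\qquad |u_k-m_k|=\big|\mathbb E[\sigma_0'(\sigma'_k-\sigma_k)]\big|\le2\mathbb P(\sigma'_k\ne\sigma_k).$$

This gives (4).

Conversely, given $\psi$ and $u$, draw a sign $\sigma_0'$ with conditional mean $\psi(\sigma)$. It is fair, and $\mathbb P(\sigma_k=1\mid\sigma_0')=q_k+\sigma_0'm_k/2$. The number $q_k+\sigma_0'u_k/2$ also lies in $[0,1]$. Conditionally on $\sigma_0'$, couple $\sigma_k$ maximally with a sign $\sigma_k'$ that equals $1$ with this probability. Then $\sigma'$ has the required marginals and covariances, and $\mathbb P(\sigma'_k\ne\sigma_k)=|u_k-m_k|/2$. By (4), its law is feasible.

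Thus $V(a)$ is the value of a finite linear program. Dualize (4) with a multiplier $\lambda\ge0$. Since $|m_k|\le\kappa_k$,

$$\max_{|u_k|\le\kappa_k}\{a_ku_k-\lambda\kappa_k|u_k-m_k|\}=\kappa_k(a_k-c_k)+c_km_k\quad\text{for }c_k=\min\{a_k,\lambda\kappa_k\}.$$

Decreasing $c_k$ can only increase the right side. Finally, linear programming duality gives $\max_\psi\mathbb E[\psi X]=\min_t\mathbb E|X-t|$ for every function $X$ of $\sigma$. This proves (5). □

*Proof of Theorem 1(i).* If $g\le0$, then $(1,\dots,1)\in U$, so $V(a)=\sum_ka_k$.

Now let $r\le2^{-K}$. Taking $\lambda=\sum_ka_k$, $c=a$ and $t=0$ in (5) gives $V(a)\le2r\sum_ka_k$. The selector

$$\psi=\sigma_0\big(1-2^{K+1}r\,\mathbb 1\{\sigma_k=-\sigma_0\text{ for all }k\ge1\}\big)$$

has $m_0=1-2r$ and $m_k=2r$ for $k\ge1$. Hence the bound is attained. □

*Proof of Theorem 1(ii).* By symmetry, we may set $t=0$ in (5). If $K<15$ or $\lceil8g\rceil\ge K$, writing out the expectation gives the claim. Otherwise, put $J=K-\lceil8g\rceil\ge1$.

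Suppose first that $a_1\ge\dots\ge a_K\ge0$. By Lemma 1, $V(a)=\min_{\lambda\ge0}\Phi(\lambda)$, where

$$\Phi(\lambda)=(2r-1)\lambda+\sum_k(a_k-\lambda)_++\mathbb E|X_\lambda|,\qquad X_\lambda=\lambda\sigma_0+\sum_k\min\{a_k,\lambda\}\sigma_k.$$

We claim that the continuous piecewise-linear function $\Phi$ is nondecreasing on $[a_J,\infty)$. For $\lambda>a_J$, let

$$\ell=1+\#\{k:a_k>\lambda\}\le J,\qquad d=K+1-\ell>8g,\qquad m_k=\mathbb E[\sigma_k\operatorname{sign}X_\lambda].$$

Except at finitely many $\lambda$, we have $\Phi'(\lambda)=2r-\ell+\ell m_0$.

Monotonicity of $\operatorname{sign}X_\lambda$ in each sign gives $m_k\ge0$. Since $\sigma_0$ has the largest coefficient, exchanging $\sigma_0$ and $\sigma_k$ gives $m_k\le m_0$. By Jensen's inequality,

$$\lambda\,\mathbb E|S_\ell|\le\mathbb E|X_\lambda|\le\lambda(K+1)m_0.$$

Since $\mathbb E|S_\ell|/(K+1)\le(K+1)^{-1/2}\le1/4$, it follows that

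$$\ell m_0\ge\frac{\ell}{K+1}\,\mathbb E|S_\ell|\ge\mathbb E|S_\ell|-\frac d4.$$

By (6), $r_\ell\le r_{K+1}-d/4$. Therefore

$$\Phi'(\lambda)\ge2r-2r_\ell-d/4\ge d/4-2g>0,$$

which proves the claim.

For sorted $a$, we may thus impose $c_1=\dots=c_J=\lambda$ in (5). The expectation then depends on the first $J+1$ signs only through their sum. It has at most $(J+2)2^{K-J}$ terms, which gives a linear program of size $O(K2^{8g})$.

For general $a$, use the standard majorization argument. Introduce a sorted vector $a'\ge0$ with the same sum as $a$. For each $j$, require that the sum of the $j$ largest entries of $a$ is at most $a'_1+\dots+a'_j$. That sum equals $\min_t\{jt+\sum_k(a_k-t)_+\}$, so these conditions take $O(K^2)$ inequalities. As $V$ is convex and permutation invariant, they imply $V(a)\le V(a')$. Equality holds when $a'$ is the sorted copy of $a$. Apply the preceding program to $a'$ and use (3). □

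*Proof of Theorem 2(i).* Let $\Gamma(c,t)=\mathbb E|\sum_{k\ge1}c_k\sigma_k-t|$. The expectation in (5) equals $\frac12\Gamma(c,t-\lambda)+\frac12\Gamma(c,t+\lambda)$.

Let $\hat\Gamma$ be the corresponding average over $M$ independent samples $\sigma^i$. For $c\in[0,1]^K$, the difference $\hat\Gamma-\Gamma$ is constant in $t$ on $[K,\infty)$ and on $(-\infty,-K]$. Let $\epsilon_i$ be independent fair signs. Symmetrization and the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) give

$$\mathbb E\sup_{c\in[0,1]^K,\,t\in\mathbb R}|\hat\Gamma-\Gamma|\le4\,\mathbb E\sup_{c\in[0,1]^K,\,|t|\le K}\Big|\frac1M\sum_{i=1}^M\epsilon_i(c^\top\sigma^i-t)\Big|\le\frac{8K}{\sqrt M}.$$

Take $M=\lceil4K^2/\varepsilon^2\rceil$ and fix a sample satisfying this bound. Replacing $\Gamma$ by $\hat\Gamma$ changes $V$ by at most $4\varepsilon$, and hence $v$ by at most $\varepsilon$. The resulting program has $O(M+K)$ inequalities. □

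*Proof of Lemma 6.* Write $\chi_J(z)=\prod_{e\in J}z_e$, and define

$$\omega(z)=\sum_{|A|\le\nu/4}\ \prod_{i\in A}\theta_i(z).$$

The term indexed by $A$ is $\pm\chi_{\partial A}$. By expansion, distinct sets in this sum have distinct boundaries. Hence the Fourier coefficients of $\omega$ lie in $\{0,\pm1\}$. For uniform $z$,

$$|\omega|\le2^n,\qquad\mathbb E\omega=\mathbb E[\omega\theta_i]=1,\qquad\mathbb E[\omega f]=-1.$$

Put $d=\lfloor\alpha\nu/16\rfloor$, and let $I$ be a set of at most $2d$ edges. Every $A$ in the sum with $\partial A\subset I$ has $|A|\le\nu/8$. These sets therefore form a group under symmetric difference. Thus $\mathbb E[\omega\mid z_I]$ is the sum of a character over a group, which is nonnegative. Consequently,

$$\mathbb E[\omega G]\ge0\quad\text{for every }G\ge0\text{ depending on at most }2d\text{ coordinates}.\tag{9}$$

Now let $x$ and $y$ be independent and uniform, and put $z=(y_{e,x_e})_e$, which is also uniform. We claim that, for large $n$ and all sets $\mathcal X$ and $\mathcal Y$,

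$$\mathbb E[\mathbb 1_{\mathcal X}(x)\mathbb 1_{\mathcal Y}(y)\omega(z)]\ge-n^{-d/2}.\tag{10}$$

*Partitioning the rectangle.* While the remaining part $\mathcal X'$ of $\mathcal X$ has probability above $N^{-d/2}$, choose an inclusion-maximal $I$ for which some assignment $\bar x_I$ satisfies

$$\mathbb P(x_I=\bar x_I\mid\mathcal X')\ge N^{-|I|/2}.$$

The empty set always satisfies this inequality. Remove the piece $\mathcal X''=\mathcal X'\cap\{x_I=\bar x_I\}$. Its probability lies between $N^{-|I|/2-d/2}$ and $N^{-|I|}$, so $|I|\le d$. By maximality, for $J$ disjoint from $I$, each value of $x_J$ has probability at most $N^{-|J|/2}$ given $\mathcal X''$.

For each piece, split $\mathcal Y$ according to $(y_{e,\bar x_e})_{e\in I}$, and discard the parts of probability below $2^{-n^2}$. The discarded parts and the final remainder of $\mathcal X$ contribute at most

$$4^n2^{-n^2}+2^nN^{-d/2}\tag{11}$$

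in absolute value to (10).

*Estimating a retained piece.* On a retained rectangle $\mathcal X''\times\mathcal Y''$, the vector $z_I$ equals a constant $\bar z_I$. For nonempty $J$ disjoint from $I$, let $e_J$ be the mean of $\chi_J(z)$ on this rectangle. It is the mean over $\mathcal Y''$ of

$$P(y)=\sum_{b\in[N]^J}\mathbb P(x_J=b\mid\mathcal X'')\prod_{e\in J}y_{e,b_e}.$$

This polynomial has degree $|J|$ and satisfies $\|P\|_2\le N^{-|J|/4}$. The hypercontractive inequality states that $\|P\|_p\le(p-1)^{|J|/2}\|P\|_2$ for $p\ge2$ (O'Donnell 2014, Theorem 9.21). With $p=n^2$, Hölder's inequality gives

$$|e_J|\le\mathbb P(\mathcal Y'')^{-1/p}\|P\|_p\le2n^{-2|J|}.$$

Hence $\sum_{|J|\ge j}|e_J|\le4n^{-j}$ for every $j\ge1$.

Let $G=\mathbb 1\{z_I=\bar z_I\}$. The mean of $\omega$ on the rectangle is

$$2^{|I|}\Big(\mathbb E[\omega G]+\sum_{J\ne\emptyset}e_J\,\mathbb E[\omega G\chi_J]\Big),$$

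where the expectations are over uniform $z$. If $|J|\le d$, applying (9) to $G(1\pm\chi_J)$ gives $|\mathbb E[\omega G\chi_J]|\le\mathbb E[\omega G]$. Since $\sum_J|e_J|\le1$, these terms and the first term have a nonnegative sum. For every $J$ we have $|\mathbb E[\omega G\chi_J]|\le1$, because the absolute Fourier coefficients of $G$ sum to $1$.

The mean on the rectangle is therefore at least $-4\cdot2^nn^{-d}$. Together with (11) and $d=\Theta(n)$, this proves (10).

*Bounding the rank.* Suppose that $(F_{yx}+\delta)$ is a sum of $s$ nonnegative rank-one matrices. Each has entries at most $\nu$, so it equals $\nu\,P(x)Q(y)$ for functions $P,Q$ with values in $[0,1]$. Integrating over their level sets writes $PQ$ as an average of indicators of rectangles. By (10),

$$-\tfrac12\ge-1+\delta=\mathbb E[\omega(z)(f(z)+\delta)]\ge-s\nu n^{-d/2}.$$

Thus $s\ge n^{d/2}/(2\nu)=n^{\Omega(n)}$. □

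*Proof of Lemma 7.* For each vertex $i$ and each assignment $b\in[N]^3$ to its three edges, introduce a bit $\zeta_{ib}$ with success probability $q=1/(4N^3)$. Consider the equations

$$\sum_b\zeta_{ib}=1\ \text{ for each vertex }i,\qquad\sum_bb_e\zeta_{ib}+\sum_b(N-b_e)\zeta_{jb}=N\ \text{ for each edge }e=ij.$$

Their solutions are exactly the vectors $\zeta(x)$, $x\in[N]^{\mathcal E}$, in which each vertex selects the restriction of $x$ to its edges.

Each left side is a nonnegative integer below $B=2N^4+1$. Combine the equations as digits in base $B$, with the equation of the first vertex as the leading digit. This gives an equivalent equation $w^\top\zeta=w_0$ with positive integer coefficients. Both sides are always less than $\Lambda=B^{\nu+n}$.

Every solution has the same probability

$$\pi=q^\nu(1-q)^{\nu(N^3-1)}\ge(3q/4)^\nu.$$

The event $w^\top\zeta\ge w_0$ requires some bit of the first vertex to equal $1$. Hence

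$$\pi':=\mathbb P(w^\top\zeta>w_0)+\pi\le N^3q=\tfrac14.$$

Add one bit $\zeta_*$ whose success probability solves $q_*+(1-q_*)\pi'=1/2$. Then $q_*\in[1/3,1/2]$, and the block has $\nu N^3+1\le n^{37}$ coordinates.

Let $\phi_x=1$ if $\zeta_*=1$, or $w^\top\zeta>w_0$, or $\zeta=\zeta(x)$. Otherwise let $\phi_x=-1$. The choice of $q_*$ makes $\phi_x$ a selector. Define

$$G_y(\zeta)=\sum_{i,b}\zeta_{ib}\,\frac{1-\gamma_i\prod_{e\ni i}y_{e,b_e}}2-1,\qquad Y_y=\frac q\Lambda\Big(\Lambda\zeta_*+w^\top\zeta-w_0-\frac{G_y(\zeta)}{2\nu N^3}\Big).$$

We have $G_y(\zeta(x))=F_{yx}\ge0$ and $|G_y|\le\nu N^3$. Thus $|Y_y|\le2q\le1$, and the coefficients of $Y_y$ in the signs lie in $[0,q/2]$.

Unless $\zeta_*=0$ and $w^\top\zeta=w_0$, the sign of $Y_y$ agrees with $\phi_x$. On that event, $Y_y\le0$, and $\phi_x=1$ only at $\zeta(x)$. Therefore

$$\mathbb E[|Y_y|-\phi_xY_y]=\frac{q(1-q_*)\pi}{\Lambda\nu N^3}\,F_{yx}.$$

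Since $N=n^{12}$, the factor on the right is at least $n^{-Cn}$ for an absolute constant $C$. □

## Endnotes

1. For fair marginals, the $p$-Wasserstein ball with the $\ell_p$ metric is the same ambiguity set with $r=(2\rho)^p$. Theorem 1 therefore holds for every finite $p\ge1$ with this value of $r$.
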